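\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Location-Dependent Prizes Give Constant Coverage on Every Topology\\ in the DARPA Network Challenge Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the game introduced by Chitnis, Hajiaghayi, Katz and Mukherjee to model the \emph{DARPA Network Challenge}. Players with a common risk aversion factor $0<r<1$ each cover a region, and they form groups which split a prize equally if they cover a hidden balloon. The host wants some group to cover a constant fraction of the space. This was known to happen in Euclidean spaces of fixed dimension and in regular graphs.

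We show that the host can achieve it on \emph{every} topology by letting the prize depend on the location of the balloon. Under a prize map given by a convex program, the richest group in every Nash Equilibrium covers more than an $r$-fraction of the space, whatever the dimension and the shapes and sizes of the regions. If a group must find $k$ independent balloons, the fraction exceeds $1-(1-r)/k$, which is above $90\%$ for ten balloons. These constants are optimal among prize rules that respect symmetries and ignore duplicate players. We also give tight bounds for a flat prize on general $n$-vertex graphs, which solves the open problem of Chitnis et al. With one balloon, the largest coverage of a group is $\Theta(\sqrt n)$ in the worst case. It is $\Theta(\sqrt n\,\min\{q,\sqrt n\}^{r})$ in the worst case if members of any $q\geq 2$ groups can regroup. On some graphs every equilibrium covers a vanishing fraction unless the prizes differ by a polynomial factor.
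\end{abstract}

\section{Introduction}

Some searches are too large and too urgent for any one organization. To find a missing person or to survey the damage after a storm, an agency may have to rely on people who happen to be nearby. A public prize is a simple way of recruiting them, since the agency need not hire anyone or assign anyone to a team. The drawback is that the participants choose their own teams. They stop admitting members once the cost of sharing the prize outweighs the better chance of winning it, and this may happen long before the team covers much ground.

\medskip
\textbf{The DARPA Network Challenge:} In 2009 DARPA offered \$40,000 for locating ten balloons spread over the United States~\cite{pickard}. Chitnis, Hajiaghayi, Katz and Mukherjee~\cite{chkm} modeled such events as a game in which risk-averse players form groups, and asked when every equilibrium contains a group covering a constant fraction of the space. They proved that this holds for regular graphs, and for unit balls in $\mathbb R^d$ with a constant that decays exponentially in $d$. For general graphs they gave a counterexample in which players are forbidden to leave a group and search alone, and asked whether this restriction can be removed.

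Those results describe the topologies on which a challenge happens to work. A host cannot choose the topology, but it does choose the prizes. Our main result is that this is enough: for every known topology the host can post a prize for each location so that every equilibrium has a group of constant coverage. The prizes name no player and do not depend on the size or membership of a group. The constant depends only on the risk aversion and the number of balloons.

\medskip
\textbf{Related Work:} The closest work is~\cite{chkm}. We use its model, and Lemma~\ref{lem:recruit} below is a weighted form of its lemmas on richest groups. Our negative examples develop its graph of a clique with attached leaves. Other work on mobilization studies how one team should reward referrals~\cite{pickard,cebrian,babaioff,douceur}, often with resistance to fake identities as a requirement. We keep the equal split inside each team and change only what the host pays.

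The game is a hedonic game with the common ranking property. Farrell and Scotchmer~\cite{farrell} showed that such games have stable partitions, and Caskurlu and Kizilkaya~\cite{caskurlu} studied their efficiency as measured by the sum of the players' utilities. Our measure is the coverage of a single group.

The idea of improving an equilibrium by rewarding targets out of proportion to their value appears in Kleinberg and Oren~\cite{kleinberg}, where individual scientists choose projects. The weights we use are the Nash bargaining solution~\cite{nash} of a packing problem, also known as its proportionally fair solution~\cite{kelly}, and their optimality condition is classical. What is new is that this condition controls the coverage in every equilibrium of the game. Section~\ref{sec:repeated} uses the multiplicative weights method~\cite{arora}.

\medskip
\textbf{Organization of the paper:} Section~\ref{sec:model} gives the model. In Section~\ref{sec:general} we construct the prize map, prove the guarantee $1-(1-r)/k$ for arbitrary topologies (Theorem~\ref{thm:main}), and show that no symmetric, clone-proof rule has a better one (Theorem~\ref{thm:optimal}). In Section~\ref{sec:repeated} the host does not know the regions but can repeat the challenge with myopic players. It then obtains the same constant in the long run at every single location. In Section~\ref{sec:graph} we find the worst-case coverage of a flat prize on graphs up to constant factors, for every degree of coordination among the players, and show that polynomially unequal prizes are necessary.

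\section{Our Model}
\label{sec:model}

There is a finite set $A$ of locations with a probability distribution $p$, where $p(y)>0$ for all $y\in A$. Each of finitely many players $x$ covers a nonempty region $B_x\subseteq A$, and every location is covered by some player. A set $S$ of players covers $A_S=\bigcup_{x\in S}B_x$, and the \emph{fraction} it covers is $p(A_S)$. For a function $v$ on $A$ we write $v(X)=\sum_{y\in X}v(y)$.

This includes the topologies of~\cite{chkm}. Finitely many regions of positive finite volume in $\mathbb R^d$ cut their union into finitely many cells. We take the cells of positive volume as locations and normalized volume as $p$. In the \emph{graph case}, both the players and the locations are the vertices of an undirected graph, $p$ is uniform, and $B_x$ is the closed neighborhood of $x$.

The host posts a \emph{prize map} $M:A\to(0,\infty)$, and the players partition themselves into groups. Then $k\geq1$ balloons are placed at independent locations $y_1,\dots,y_k$ drawn from $p$. A group that covers all of them receives $(M(y_1)\cdots M(y_k))^{1/k}$ and splits it equally. A player values an amount $a$ at $a^{1-r}$, where $0<r<1$. As in~\cite{chkm}, the race between groups that cover the same balloon is not modeled. The prize is \emph{flat} if $M$ is constant, and the game of~\cite{chkm} is the case of a flat prize and $k=1$.

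Throughout the paper we put
\[
\alpha=\frac{1-r}{k},\qquad \rho=1-\alpha,\qquad w(y)=p(y)M(y)^{\alpha}.
\]
Thus $\rho=r$ when there is one balloon. By independence, the expected utility of a member of $S$ is $w(A_S)^k/|S|^{1-r}$. Only comparisons matter, so we take the $k$th root and call
\begin{equation}
\label{eq:utility}
U(S)=\frac{w(A_S)}{|S|^{\alpha}}
\end{equation}
the \emph{utility} of $S$. Every positive weight vector $w$ comes from a prize map. Multiplying all prizes by a constant changes no comparison, so the map can be scaled to any budget.

A partition is a \emph{Nash Equilibrium} if neither of the following moves is available.
\begin{enumerate}
\item Two groups \emph{merge}, and all their members strictly gain.
\item One player \emph{defects} to another group, and he and all the members of that group strictly gain. The other group may be empty, in which case he searches alone.
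\end{enumerate}
A group is \emph{richest} if no group of the partition has larger utility. We also consider players who can coordinate larger moves.

\begin{definition}
For an integer $q\geq2$, a partition is a \textbf{$q$-equilibrium} if there is no nonempty set $C$ of players which meets at most $q$ groups and has $U(C)>U(T)$ for every group $T$ that it meets. It is a \textbf{strong equilibrium} if this holds for all $q$.
\end{definition}

Every $q$-equilibrium is a Nash Equilibrium. Strong equilibria exist by the argument of~\cite{farrell}: repeatedly remove a set of maximum utility from the remaining players and make it a group. For any set $C$, the first group that meets $C$ then has utility at least $U(C)$.

\begin{lemma}
\label{lem:recruit}
Let $S$ be a group in a Nash Equilibrium, and let $x$ be a player whose group has utility at most $U(S)$. Then
\[
w(B_x\setminus A_S)<\alpha\,\frac{w(A_S)}{|S|}\leq\alpha\max_{x'}w(B_{x'}).
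\]
\end{lemma}
\begin{proof}
The second inequality holds because $A_S$ is a union of $|S|$ regions. The first is trivial if $x\in S$. If $x\notin S$ then $U(S\cup\{x\})\leq U(S)$, since otherwise $x$ could defect to $S$. Hence
\[
w(B_x\setminus A_S)\leq w(A_S)\Big(\big(1+\tfrac1{|S|}\big)^{\alpha}-1\Big)<\alpha\,\frac{w(A_S)}{|S|},
\]
where the last step is Bernoulli's inequality.
\end{proof}

\section{The General Case}
\label{sec:general}

By Lemma~\ref{lem:recruit}, the set missed by a richest group has small weight inside each region. We want weights for which every such set also has small probability. Call $v:A\to[0,\infty)$ a \emph{packing} if $v(B_x)\leq1$ for every player $x$. The packings form a compact convex subset of $[0,1]^A$ which contains a positive vector. So the strictly concave function $\sum_yp(y)\ln v(y)$ has a unique maximizer among them, and this maximizer is positive.

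\begin{definition}
The \textbf{fair weights} $w^*$ are the packing that maximizes $\sum_yp(y)\ln v(y)$. The \textbf{fair prize map} is $M^*(y)=\big(w^*(y)/p(y)\big)^{1/\alpha}$.
\end{definition}

\begin{lemma}
\label{lem:fair}
Every set $X\subseteq A$ satisfies $p(X)\leq\max_xw^*(B_x\cap X)$.
\end{lemma}
\begin{proof}
Let $v$ be a packing. Then $w^*+t(v-w^*)$ is a packing for $0\leq t\leq1$, so the derivative of the objective at $t=0$ is at most zero. This says that
\begin{equation}
\label{eq:fair}
\sum_{y\in A}p(y)\frac{v(y)}{w^*(y)}\leq1.
\end{equation}
We may assume that $X$ is nonempty, so that $\beta=\max_xw^*(B_x\cap X)$ is positive. Let $v$ equal $w^*/\beta$ on $X$ and zero elsewhere. This is a packing, and Equation~\ref{eq:fair} gives $p(X)/\beta\leq1$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
For any regions and any distribution $p$, under the fair prize map every richest group in every Nash Equilibrium covers a fraction greater than $\rho=1-\frac{1-r}{k}$. It covers all $k$ balloons with probability greater than $\rho^k\geq r$.
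\end{theorem}
\begin{proof}
The fair prize map gives $w=w^*$. Let $S$ be a richest group and let $X=A\setminus A_S$. Lemma~\ref{lem:recruit} applies to every player, and $w^*$ is a packing, so $w^*(B_x\cap X)<\alpha$ for all $x$. By Lemma~\ref{lem:fair} we get $p(X)<\alpha$, that is, $p(A_S)>\rho$. The last statement follows from independence and from $(1-\alpha)^k\geq1-k\alpha=r$.
\end{proof}

In particular the guarantee in $\mathbb R^d$ does not depend on $d$, and the guarantee in a graph does not depend on the degrees. The proof uses only that no player can defect to the richest group, so it is unaffected by the other moves that one allows. An approximate solution of the convex program is also enough: a positive packing that satisfies Equation~\ref{eq:fair} with $1+\epsilon$ on the right gives coverage greater than $1-(1+\epsilon)\alpha$.

Regular graphs need no change of prizes, because there the flat prize is already fair.

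\begin{corollary}
In an $f$-regular graph with a flat prize, every richest group in every Nash Equilibrium covers more than a $\rho$-fraction of the vertices.
\end{corollary}
\begin{proof}
Summing the constraints shows that every packing has average value at most $1/(f+1)$. By Jensen's inequality the constant packing $1/(f+1)$ is therefore $w^*$, and Theorem~\ref{thm:main} applies.
\end{proof}

For one balloon this improves on~\cite[Theorem 6.2]{chkm} whenever $r(f+1)>2$. If the host hides the balloons itself, it can keep a flat prize and draw them from $w^*/w^*(A)$. This gives the same utilities up to scale, so $p(A_S)>\rho$ still holds, and the host does not need to know $r$. With several balloons the players need not even be risk averse.

\begin{corollary}
Suppose that $k\geq2$ balloons are drawn independently from $w^*/w^*(A)$ and that the prize $M$ is flat. Let the players share any strictly increasing concave utility function $u$ with $u(0)=0$. Then every richest group $S$ in every Nash Equilibrium has $p(A_S)>1-1/k$.
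\end{corollary}
\begin{proof}
Let $m=|S|$. The expected utility of $S$ is proportional to $w^*(A_S)^k\,u(M/m)$, and $w^*(A_S)\leq m$. A new member $x$ with $w^*(B_x\setminus A_S)\geq1/k$ would multiply the first factor by at least $(1+\frac1{km})^k>\frac{m+1}m$. By concavity he would multiply the second by at least $\frac m{m+1}$. Since $S$ is richest, he could defect to $S$. So there is no such player, and Lemma~\ref{lem:fair} gives $p(A\setminus A_S)<1/k$.
\end{proof}

We next ask whether another way of setting the prizes could do better.

\begin{definition}
Fix $r$ and $k$. A \textbf{prize rule} assigns a prize map to every instance. It is \textbf{symmetric} if the map is invariant under every permutation of the locations that preserves $p$ and the multiset of regions. It is \textbf{clone-proof} if the map does not change when we add a player whose region equals that of an existing player.
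\end{definition}

Clone-proofness means that nobody can move the prizes by registering twice. The fair rule has both properties, since $w^*$ is unique and depends only on $p$ and the set of distinct regions. For the upper bound we need a set which overlaps all of its translates evenly.

\begin{lemma}$[\star]$\footnote{The proof of the result marked $\star$ is in the Appendix.}
\label{lem:cayley}
For all $0<\gamma<1$ and $\epsilon>0$ there are $\Gamma=\mathbb Z_2^t$ and $D\subseteq\Gamma$ such that $0\in D$, $|D|\leq(1-\gamma+\epsilon)|\Gamma|$, and $|(D+z)\setminus D|\leq\gamma|D|$ for every $z\in\Gamma$.
\end{lemma}

\begin{theorem}
\label{thm:optimal}
Let $\epsilon>0$.
\begin{enumerate}
\item For every symmetric, clone-proof prize rule there is an instance with a Nash Equilibrium in which every group covers a fraction at most $\rho+\epsilon$.
\item For every symmetric prize rule there is a graph with a Nash Equilibrium in which every group covers a fraction at most $2-2^{\alpha}+\epsilon\leq1-\alpha\ln2+\epsilon$.
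\end{enumerate}
\end{theorem}
\begin{proof}
For the first part assume $\epsilon<\alpha$. Apply Lemma~\ref{lem:cayley} with $\gamma=\alpha-\epsilon/3$ and error $\epsilon/3$, so that $|D|\leq(\rho+2\epsilon/3)|\Gamma|$. Let $m$ be large and let $A=\mathbb Z_m\times\Gamma$ with $p$ uniform. For each $(i,z)\in A$ create a player with region $B_{i,z}=\{i\}\times(D+z)$. Translations act transitively on $A$ and preserve the multiset of regions, so the rule posts a flat prize.

Now give each of these players $m$ new teammates, with regions $B_{i,0}$ for $i\in\mathbb Z_m$. The new players are clones, so the prize stays flat. Every group has $m+1$ members. It covers $\mathbb Z_m\times D$ and at most $\gamma|D|$ other locations. A merge or an incoming defection therefore adds at most $\gamma|D|$ locations to a group, and at least one member. It multiplies the utility of that group by at most
\[
\Big(1+\frac\gamma m\Big)\Big(1+\frac1{m+1}\Big)^{-\alpha},
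\]
which is less than one for large $m$ because $\gamma<\alpha$. No player gains by leaving to search alone, since $m|D|/(m+1)^\alpha\geq|D|$ for large $m$. So the groups form a Nash Equilibrium. Each covers a fraction at most $(1+1/m)(\rho+2\epsilon/3)$, which is at most $\rho+\epsilon$ for large $m$.

For the second part apply Lemma~\ref{lem:cayley} with $\gamma=2^\alpha-1$. Take the graph on $\Gamma$ in which the closed neighborhood of $z$ is $D+z$. It is vertex-transitive, so the prize is flat. Any two vertices cover at most $2^\alpha|D|$ vertices, so the partition into singletons is a Nash Equilibrium. Each group covers $|D|\leq(2-2^\alpha+\epsilon)|\Gamma|$ vertices.
\end{proof}

\section{The Repeated Case}
\label{sec:repeated}

Computing $w^*$ requires knowledge of the regions. In this section the host does not know them, but runs the challenge $T$ times with the same players. The players are myopic: in each round they form an arbitrary Nash Equilibrium for that round's prizes. After round $t$ the host sees only the set covered by a richest group $S_t$.

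Fix $0<\eta<1$. The host starts with a flat prize, and after round $t$ it multiplies the prizes in $A_{S_t}$ by $(1-\eta)^{1/\alpha}$. It may also rescale the whole map, which we ignore. Thus the weights are $w_1=p$ and
\[
w_{t+1}(y)=\begin{cases}(1-\eta)w_t(y)&\text{if }y\in A_{S_t},\\ w_t(y)&\text{otherwise.}\end{cases}
\]

\begin{theorem}
\label{thm:repeated}
Every location $y$ lies in $A_{S_t}$ for at least $(1-\eta)\rho T-\frac1\eta\ln\frac1{p(y)}$ of the rounds. In particular, if $p$ is uniform on $n\geq2$ locations, $T>\ln n$ and $\eta=\sqrt{(\ln n)/T}$, then this number is at least $\rho T-2\sqrt{T\ln n}$.
\end{theorem}
\begin{proof}
Let $\Phi_t=\max_xw_t(B_x)$, so that $\Phi_1\leq1$. By Lemma~\ref{lem:recruit}, every player $x$ satisfies
\[
w_{t+1}(B_x)=(1-\eta)w_t(B_x)+\eta\,w_t(B_x\setminus A_{S_t})\leq(1-\eta+\eta\alpha)\Phi_t=(1-\eta\rho)\Phi_t.
\]
Suppose $y\in A_{S_t}$ in exactly $h$ rounds. Since $y$ lies in some region,
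\[
p(y)(1-\eta)^h=w_{T+1}(y)\leq\Phi_{T+1}\leq\exp(-\eta\rho T).
\]
Taking logarithms and using $\ln\frac1{1-\eta}\leq\frac\eta{1-\eta}$ gives $\frac{h\eta}{1-\eta}\geq\eta\rho T-\ln\frac1{p(y)}$, which implies the theorem.
\end{proof}

\section{The Graph Case}
\label{sec:graph}

In this section we measure what a flat prize loses on general graphs. We first prove lower bounds on the coverage and then give graphs which match them. Constants hidden in asymptotic notation depend only on $\alpha$. For a flat prize we scale the weights to one, so that $U(S)=|A_S|/|S|^\alpha$.

Fix a Nash Equilibrium for a flat prize on a graph with $n$ vertices, and let $F$ be the largest number of vertices covered by a group. Every group has utility at most $F$. Since a player may leave to search alone, $|B_x|\leq F$ for every $x$.

The richest group by itself may cover very little~\cite[Theorem 6.3]{chkm}, so we sort the groups into classes and use the richest group of each class. The \emph{yield} of a group $T$ is $|A_T|/|T|$, which is at least one. Let $\lambda=\alpha^{-1/2}$. For $\tau\in\{1,\lambda,\lambda^2,\dots\}$, \emph{class $\tau$} consists of the groups with yield in $[\tau,\lambda\tau)$, and $n_\tau$ is the number of players in them. If the class is nonempty, let $K_\tau$ be the set covered by a richest group of the class. Then $\tau\leq|K_\tau|\leq F$, and Lemma~\ref{lem:recruit} gives
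\begin{equation}
\label{eq:class}
|B_x\setminus K_\tau|\leq\alpha\lambda\tau=\sqrt\alpha\,\tau\qquad\text{for every player $x$ in class $\tau$.}
\end{equation}

\begin{theorem}
\label{thm:sqrt}
For a flat prize on any graph with $n$ vertices, every Nash Equilibrium has a group covering at least $(1-\sqrt\alpha)\sqrt n$ vertices.
\end{theorem}
\begin{proof}
By Equation~\ref{eq:class}, each group $T$ of class $\tau$ satisfies
\[
\tau|T|\leq|A_T|\leq\sum_{x\in T}|B_x\cap K_\tau|+\sqrt\alpha\,\tau|T|.
\]
We sum over the class and use that the graph is undirected:
\[
(1-\sqrt\alpha)\,\tau\,n_\tau\leq\sum_{x\in A}|B_x\cap K_\tau|=\sum_{y\in K_\tau}|B_y|\leq F^2.
\]
Since $\sum_\tau1/\tau=1/(1-\sqrt\alpha)$, we obtain $n\leq F^2/(1-\sqrt\alpha)^2$.
\end{proof}

In a $q$-equilibrium the classes are smaller, for two reasons. Groups of low yield could unite and profit from covering their own members. Also, a few vertices of $K_\tau$ could unite and cover many players of class $\tau$. The next two lemmas treat these moves in turn.

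\begin{lemma}
\label{lem:low}
In a $q$-equilibrium, if $(\lambda\tau)^{1/\rho}\leq q/2$ then $n_\tau=O(F\tau^{\alpha/\rho})$.
\end{lemma}
\begin{proof}
Put $L=(\lambda\tau)^{1/\rho}$. Let $m_1\geq m_2\geq\cdots$ be the sizes of the groups of the class, followed by zeros, and let $\sigma_i=m_i+\dots+m_{i+q-1}$. Suppose $m_i>0$. The union of the groups counted in $\sigma_i$ covers its own members, so its utility is at least $\sigma_i^\rho$. Each of these groups has utility at most $\lambda\tau m_i^\rho$. The equilibrium condition therefore gives $\sigma_i\leq Lm_i$, and hence $m_{i+q}\leq\sigma_i/q\leq m_i/2$. Both inequalities also hold when $m_i=0$. Since $m_1\leq F/\tau$,
\[
n_\tau=\sum_{j\geq0}\sigma_{1+jq}\leq2Lm_1\leq2\lambda^{1/\rho}F\tau^{1/\rho-1},
\]
and $1/\rho-1=\alpha/\rho$.
\end{proof}

\begin{lemma}
\label{lem:high}
In a $q$-equilibrium, every class satisfies $n_\tau=O\big(F^2\tau^{-1}q^{-\rho}+F^{1+\alpha}\tau^{-\alpha}\big)$.
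\end{lemma}
\begin{proof}
Assume that the class is nonempty, and let $\delta=(1-\sqrt\alpha)/2$. Call a player $x$ of the class \emph{heavy} if $|B_x\cap K_\tau|\geq\delta\tau$. By Equation~\ref{eq:class}, every other player of the class covers at most $(\sqrt\alpha+\delta)\tau=(1-\delta)\tau$ vertices.

We first show that many players are heavy. Let $T$ be a group of the class and let $T'$ be its set of heavy members. Then
\[
|A_{T'}|\geq|A_T|-(1-\delta)\tau|T|\geq\delta|A_T|.
\]
So $T'$ is nonempty. It meets only one group, so $U(T')\leq U(T)$, which gives $(|T'|/|T|)^\alpha\geq\delta$. Hence the class has at least $\delta^{1/\alpha}n_\tau$ heavy players.

Let $z=\min\{q,\lfloor F/\tau\rfloor\}\geq1$. Draw $z$ vertices of $K_\tau$ independently and uniformly, and let $C$ be the resulting set. It meets at most $q$ groups, so $U(C)\leq F$ and $|A_C|\leq Fz^\alpha$. A heavy player $x$ lies in $A_C$ exactly when $C$ meets $B_x$. This has probability at least $1-\exp(-z\delta\tau/F)$, which is at least $z\delta\tau/(2F)$ because $z\delta\tau\leq F$. Taking the expectation of $|A_C|$ gives
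\[
\delta^{1/\alpha}n_\tau\cdot\frac{z\delta\tau}{2F}\leq Fz^\alpha.
\]
So $n_\tau=O(F^2\tau^{-1}z^{-\rho})$. The lemma follows since $z\geq\min\{q,F/(2\tau)\}$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For a flat prize on any graph with $n$ vertices and any $q\geq2$, every $q$-equilibrium has a group covering $\Omega\big(\sqrt n\,\min\{q,\sqrt n\}^\rho\big)$ vertices.
\end{theorem}
\begin{proof}
Let $Q=\min\{q,F^{1/(1+\rho)}\}$ and $\tau_0=(Q/2)^\rho/\lambda$. We use Lemma~\ref{lem:low} for $\tau\leq\tau_0$ and Lemma~\ref{lem:high} for $\tau>\tau_0$. The resulting series are geometric, so
\[
n=O\big(FQ^\alpha+F^2Q^{-2\rho}+F^{1+\alpha}Q^{-\alpha\rho}\big).
\]
The ratios of the first and third terms to the second are $Q^{1+\rho}/F$ and $(Q^{1+\rho}/F)^\rho$, and both are at most one. Thus $n=O(F^2Q^{-2\rho})$. If $Q=q$ then $F=\Omega(\sqrt n\,q^\rho)$. Otherwise $n=O(F^{2/(1+\rho)})$, so $F=\Omega(n^{(1+\rho)/2})$.
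\end{proof}

We now construct graphs which attain these bounds. The graph $G_{s,b,g}$ has $s$ \emph{blocks}. Each block consists of $b$ \textbf{hubs} and $g$ \textbf{satellites}. The set $H$ of all $sb$ hubs is a clique, and each satellite is adjacent exactly to the hubs of its block. The graph is connected and has $s(b+g)$ vertices. When $b$ is large, most of what any small group covers lies in $H$, and a group which already covers $H$ gains little by growing. Let $c=1-2^{-\alpha}$, so that $0<c<1/2$.

\begin{lemma}
\label{lem:hub}
Suppose all weights in $G_{s,b,g}$ lie in $[1,W]$. Let $C$ be a set of at least two players which contains a hub and covers $\ell$ satellites. If $W\ell\leq c\,sb\,|C|^\alpha$, then $U(C)<U(\{h\})$ for every hub $h$.
\end{lemma}
\begin{proof}
We have $w(H)\geq sb$ and $1\leq2^{-\alpha}|C|^\alpha$. Therefore
\[
w(A_C)\leq w(H)+W\ell\leq w(H)\big(1+c|C|^\alpha\big)\leq w(H)|C|^\alpha.
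\]
So $U(C)\leq w(H)$, whereas a single hub covers $H$ and some satellites.
\end{proof}

\begin{theorem}
\label{thm:upper}
For all $n\geq2$ and $q\geq2$ there is a connected graph with $\Theta(n)$ vertices which, for a flat prize, has a $q$-equilibrium in which every group covers $O\big(\sqrt n\,\min\{q,\sqrt n\}^\rho\big)$ vertices. Moreover, if $q\geq\sqrt n$ then every group in every $2$-equilibrium of this graph covers $O(n^{(1+\rho)/2})$ vertices.
\end{theorem}
\begin{proof}
Let $s=\lceil\sqrt n\rceil$, $q_0=\min\{q,s\}$ and $b=\lceil q_0^\rho/c\rceil$, and take the graph $G_{s,b,s}$. Leave each hub alone, and divide the satellites into $s$ groups which contain one satellite from each block. Every group covers $s(b+1)$ vertices, which is within the stated bound. The groups of satellites have utility $(b+1)s^\rho$. Let $C$ be a nonempty set which meets at most $q$ groups.

First suppose that $C$ contains a hub. If $|C|=1$ then $C$ is already a group, so let $|C|\geq2$. Each group covers $s$ satellites, and there are $s^2$ satellites in all. So the number of satellites covered by $C$ is at most
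\[
s\min\{|C|,q_0\}\leq s\,q_0^\rho|C|^\alpha\leq c\,sb\,|C|^\alpha.
\]
By Lemma~\ref{lem:hub} the hub is strictly better off alone.

Now suppose that $C$ consists of satellites and meets $j$ blocks. Then $|C|=tj$ for a real number $1\leq t\leq q_0$, and $U(C)=j^\rho(b+t)/t^\alpha$. The function $\phi(t)=(b+1)t^\alpha-b-t$ is concave and $\phi(1)=0$. Since $q_0\geq2$,
\[
\phi(q_0)>b(q_0^\alpha-1)-q_0\geq c\,b\,q_0^\alpha-q_0\geq0.
\]
So $\phi$ is positive on $(1,q_0]$. Hence $U(C)\leq(b+1)j^\rho$, with strict inequality if $t>1$. As $j\leq s$, no member of $C$ gains. The partition is therefore a $q$-equilibrium.

Finally let $q\geq\sqrt n$. Then $q_0=s$, and the estimates in both cases hold for all nonempty sets $C$, however many groups they meet. Consider any $2$-equilibrium. By the first estimate every hub is alone. By the second, no group has two satellites from one block: it would have $t>1$, and a subset with one satellite from each of its $j$ blocks would gain by leaving. So every group covers at most $s(b+1)=O(n^{(1+\rho)/2})$ vertices.
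\end{proof}

Taking $k=1$ and $q=2$ solves the open problem of~\cite{chkm}. With defection to an empty group allowed, there are Nash Equilibria in which every group covers an $O(1/\sqrt n)$-fraction of the vertices, and Theorem~\ref{thm:sqrt} shows that this rate is tight. Theorems~\ref{thm:lower} and~\ref{thm:upper} also show that, on worst-case graphs, the worst and the best strong equilibrium both give coverage $\Theta(n^{(1+\rho)/2})$.

It remains to ask whether the host could manage with nearly equal prizes, perhaps by steering the players to a good Nash Equilibrium. The \emph{spread} of a prize map is $\max M/\min M$. Lemma~\ref{lem:fair} with $X=\{y\}$ gives $p(y)\leq w^*(y)\leq1$, so on a graph with $n$ vertices the fair map has spread at most $n^{1/\alpha}$. The last theorem shows that constant coverage can require spread $\Omega(n^{\alpha/(1+\alpha)})$, even if the host chooses the equilibrium.

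\begin{theorem}
\label{thm:spread}
For all $n\geq2$ and $1\leq R\leq n^{\alpha/(1+\alpha)}$ there is a connected graph with $\Theta(n)$ vertices such that, for every prize map of spread at most $R$, every group in every Nash Equilibrium covers an $O\big(R^\alpha n^{-\alpha^2/(1+\alpha)}\big)$-fraction of the vertices.
\end{theorem}
\begin{proof}
Let $W=R^\alpha$. After scaling, the weights lie in $[1,W]$. Take $G_{s,b,g}$ with
\[
s=\lceil n^{\alpha/(1+\alpha)}\rceil,\qquad g=\lceil n^{1/(1+\alpha)}\rceil,\qquad b=\lceil4Wn^\rho/c\rceil.
\]
Then $n\leq sg\leq4n$, $g\leq2n^\rho s^\alpha$ and $b>8Wn^\rho$. Also $sb=O(Wn^{1-\alpha^2/(1+\alpha)})=O(n)$, so the graph has $\Theta(n)$ vertices. It suffices to show that every group in a Nash Equilibrium covers at most $2sb$ vertices.

A group of size $m$ covers $\ell\leq g\min\{m,s\}\leq gs^\rho m^\alpha\leq2n^\rho s\,m^\alpha$ satellites, so $W\ell\leq c\,sb\,m^\alpha$. By Lemma~\ref{lem:hub}, a hub would leave any group with another member. A hub alone covers $sb+g\leq2sb$ vertices.

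A group of $m$ satellites covers at most $sb+m$ vertices. If $m\geq sb$, its utility is at most $2Wm^\rho\leq8Wn^\rho<b$. A satellite alone has utility more than $b$, so he would leave. Hence $m<sb$, and the group covers fewer than $2sb$ vertices.
\end{proof}

\section{Conclusions and Open Problems}

In this paper we have shown that, in the model of~\cite{chkm}, no topology prevents a host with location-dependent prizes from obtaining a group of constant coverage. The fair prize map guarantees a fraction $1-(1-r)/k$ in every Nash Equilibrium, and no symmetric, clone-proof rule guarantees more. A flat prize on a graph guarantees only $\Theta(\sqrt n)$ vertices, and unlimited coordination among the players raises this only to $\Theta(n^{(1+\rho)/2})$.

Several questions remain. Theorem~\ref{thm:optimal} does not cover rules that break symmetry, and we do not know whether they can guarantee more than $\rho$. For a flat prize and moves by single players or pairs of whole groups, the coverage of the best Nash Equilibrium on a worst-case graph lies between $\Omega(n^{(1+\rho)/2})$ and $O(n^{1-\alpha^2/(1+\alpha)})$, and the exact exponent is open. It would also be interesting to find the smallest spread that gives constant coverage, and to treat players with different risk aversion factors.

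\appendix

\section{Omitted Proof from Section~\ref{sec:general}}

\paragraph{Proof of Lemma~\ref{lem:cayley}}

\begin{proof}
Choose $\theta$ with $1-\gamma<\theta<\min\{1,1-\gamma+\epsilon\}$. Let $\nu=|\Gamma|=2^t$, and put each element of $\Gamma$ in $D$ independently with probability $\theta$. Then $|D|$ has mean $\theta\nu$. For $z\neq0$, the pairs $\{a,a+z\}$ partition $\Gamma$, and $|(D+z)\setminus D|$ counts the pairs with exactly one element in $D$. It is therefore a sum of $\nu/2$ independent indicators, with mean $\theta(1-\theta)\nu$.

By Hoeffding's inequality and a union bound, the probability that one of these $\nu$ random variables differs from its mean by more than $\nu^{2/3}$ is at most $2\nu\exp(-2\nu^{1/3})$. For large $t$ this is less than one. Since $1-\theta<\gamma$ and $\theta<1-\gamma+\epsilon$, for large $t$ we obtain a nonempty set $D$ satisfying both inequalities. The case $z=0$ is trivial. Both inequalities are invariant under translation of $D$, so we may assume that $0\in D$.
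\end{proof}

\end{document}
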